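\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\la}{\underline{\alpha}_i}
\newcommand{\ub}{\overline{\beta}_i}
\newcommand{\eb}{\varepsilon_{\mathrm{bias}}}
\newcommand{\nue}{\nu_{\mathrm{emf}}}
\newcommand{\out}{\theta_{\mathrm{out}}}

\title{A potential function approach to safe exploration\\ in constrained Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the log barrier policy gradient method (LB-SGD) for discounted constrained Markov decision processes. Ni and Kamgarpour proved that, with high probability, all its iterates are feasible and its last iterate is $\tilde{\mathcal O}(\varepsilon)$-optimal, up to a policy approximation error, after $\tilde{\mathcal O}(\varepsilon^{-6})$ samples. We give a short, self-contained proof for the same algorithm under the same assumptions. The main difficulty is to keep the iterates away from the boundary. We do this with one potential, the difference between a shifted barrier and the barrier itself, so that a single ascent inequality yields both safety and convergence. The proof also reduces the factor multiplying the approximation error from exponential to linear in the number of constraints.
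\end{abstract}

\section{Introduction}
In a constrained Markov decision process (CMDP), an agent maximizes one expected return while keeping several others nonnegative \cite{altman}. When learning takes place on the physical system, every policy tried along the way should meet the constraints. This requirement is called \emph{safe exploration}.

Primal-dual policy gradient methods control constraint violation on average \cite{ding20} or at the last iterate \cite{ding23}. Interior-point methods can control it at every iterate. Hinder and Ye \cite{hinder} analyzed gradient descent on the log barrier with an adaptive stepsize, and Usmanova et al.\ \cite{usmanova19,usmanova} developed stochastic versions, including LB-SGD. Ni and Kamgarpour \cite[Theorem 4.12]{ni} proved that LB-SGD explores a CMDP safely and converges globally, without a simulator. Chen et al.\ \cite{chen} recently carried the same stepsize and stopping rule over to learning from human feedback.

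The hard step in \cite{ni} is to show that the constraint values stay above a fixed multiple of the barrier parameter $\eta$. This margin determines both the batch size and the stepsize. To obtain it, \cite{ni} proves a separate ascent inequality, with its own noise analysis, for the part of the barrier formed by the nearly active constraints. That set changes over time, and the passage from one step to the whole trajectory is imported from \cite[Lemma 6]{usmanova}. Two more lemmas of \cite{usmanova} supply local smoothness and the feasibility of a step.

We replace this argument by a two-case induction on a potential that involves all the constraints at once. Table~\ref{tab} compares the proofs.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab}
\begin{tabular}{lll}
\toprule
 & Ni and Kamgarpour \cite{ni} & This paper\\
\midrule
One step & Lemmas 2 and 3 of \cite{usmanova} & Taylor's formula\\
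Ascent and noise bounds & Full barrier and nearly active part & Full barrier only\\
Margin & Changing active sets, Lemma 6 of \cite{usmanova} & One potential, two cases\\
Convergence & Recursion with weighted logarithmic sums & One contraction\\
Factor of $\sqrt{\eb}$ & $\ell^{-m}(1-\gamma)^{-2m-1}$ & $m\,\ell^{-1}(1-\gamma)^{-3}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item We derive the margin from the ascent inequality that the convergence proof needs anyway (Proposition~\ref{prop:safe}).
\item We recover the full theorem of \cite{ni}, with explicit constants and a smaller approximation term (Theorem~\ref{thm:main} and Corollary~\ref{cor}). The only outside results used are the likelihood-ratio formulas, Hoeffding's inequality for vectors, and the performance difference lemma. Each is stated where it is needed.
\end{itemize}

\subsection{Notations}
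We write $[m]=\{1,\dots,m\}$ and $x^+=\max\{x,0\}$. Norms are Euclidean or operator norms, and $F^\dagger$ is the pseudoinverse of $F$. As in \cite{ni}, constants in $\mathcal O(\cdot)$ may depend on $m$ and on the bounds $M_g,M_h$ below. In the horizon $H$ and in the term $\mathcal O(\eta\ln\frac1\eta)$ they may also depend on $\gamma$ and $\ell$. The symbol $\tilde{\mathcal O}$ further hides logarithms.

\section{Problem formulation}
Fix a CMDP with initial distribution $\rho$, discount factor $\gamma\in(0,1)$, reward $r_0(s,a)\in[0,1]$, and $m\ge1$ utilities $r_i(s,a)\in[-1,1]$. For a stationary policy $\pi$, put $V_i^\pi=\E_\pi\sum_{k\ge0}\gamma^kr_i(s_k,a_k)$, where $s_0\sim\rho$. Let $\pi^*$ be a stationary solution of
\[
\max_\pi V_0^\pi\quad\text{s.t.}\quad V_i^\pi\ge0,\quad i\in[m].
\]
We search over policies $\pi_\theta$, $\theta\in\R^d$, whose probabilities (or densities) are twice continuously differentiable in $\theta$. In particular, $V_i(\theta):=V_i^{\pi_\theta}$ is continuous. The feasible set, the strictly feasible set and the optimality gap are
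\[
\Theta=\{\theta:\min_{i\in[m]}V_i(\theta)\ge0\},\qquad
\Theta^\circ=\{\theta:\min_{i\in[m]}V_i(\theta)>0\},\qquad
G(\theta)=V_0^{\pi^*}-V_0(\theta).
\]
On $\Theta$ we have $0\le G\le1/(1-\gamma)$. An algorithm explores safely if all its iterates lie in $\Theta$.

\section{Log barrier policy gradient approach}
For $\eta>0$ and $\theta\in\Theta^\circ$, the barrier and its multipliers are
\[
B=V_0+\eta\sum_{i=1}^m\ln V_i,\qquad \lambda_i=\frac{\eta}{V_i},\qquad\text{so that}\qquad
\nabla B=\nabla V_0+\sum_{i=1}^m\lambda_i\nabla V_i .
\]
LB-SGD is stochastic gradient ascent on $B$. We recall the estimator and the stepsize of \cite{ni}, and state one lemma about each.

\subsection{Estimating the log barrier gradient}
\begin{assumption}\label{as:smooth}
There are $M_g,M_h>0$ with $\|\nabla\ln\pi_\theta(a|s)\|\le M_g$ and $\|\nabla^2\ln\pi_\theta(a|s)\|\le M_h$ for all $s,a$ and $\theta\in\Theta$.
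\end{assumption}
Let $S_k=\sum_{j=0}^k\nabla\ln\pi_\theta(a_j|s_j)$. The likelihood-ratio formulas (see \cite[proof of Lemma 4.4]{yuan}) read
\begin{equation}\label{eq:lr}
\nabla V_i=\E\sum_{k\ge0}\gamma^kr_i(s_k,a_k)S_k,\qquad
\nabla^2V_i=\E\sum_{k\ge0}\gamma^kr_i(s_k,a_k)\bigl(\nabla S_k+S_kS_k^\top\bigr).
\end{equation}
Since $S_k$ is a martingale, $\E\|S_k\|^2\le(k+1)M_g^2$. Using $\sum_k(k+1)\gamma^k=(1-\gamma)^{-2}$, we get on $\Theta^\circ$
\begin{equation}\label{eq:LM}
|V_i|\le\frac1{1-\gamma},\qquad
\|\nabla V_i\|\le L:=\frac{M_g}{(1-\gamma)^2},\qquad
\|\nabla^2V_i\|\le M:=\frac{M_g^2+M_h}{(1-\gamma)^2}.
\end{equation}

A \emph{batch} at $\theta$ consists of $n$ independent trajectories of $\pi_\theta$ of length $H$. Let $\hat V_i$ and $\hat\nabla V_i$ be the batch averages of $\sum_{k<H}\gamma^kr_i(s_k,a_k)$ and $\sum_{k<H}\gamma^kr_i(s_k,a_k)S_k$. The estimate of $\nabla B$ is
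\begin{equation}\label{eq:g}
g=\hat\nabla V_0+\eta\sum_{i=1}^m\frac{\hat\nabla V_i}{\hat V_i}.
\end{equation}
Given a tolerance $\zeta>0$, put $\zeta_1=(1-\gamma)L\zeta$. Call the batch \emph{accurate} if $|\hat V_i-V_i|\le\zeta$ for $i\in[m]$ and $\|\hat\nabla V_i-\nabla V_i\|\le\zeta_1$ for $0\le i\le m$.

\begin{lemma}\label{lem:batch}
Let Assumption~\ref{as:smooth} hold, let $\delta\in(0,1]$, and suppose that
\begin{equation}\label{eq:nH}
(H+1)\gamma^H+\sqrt{8\ln(6/\delta)/n}\le(1-\gamma)\zeta .
\end{equation}
Then a batch at any $\theta\in\Theta^\circ$ is accurate with probability at least $1-m\delta$.
\end{lemma}
The proof is in Appendix~\ref{app:batch}.

\subsection{Tuning the stepsize}
With $u=g/\|g\|$, the algorithm forms $\la=\hat V_i-w_0$ and $\ub=|\langle\hat\nabla V_i,u\rangle|+w_1$ \cite[Appendix D.3.1]{ni}, where
\[
w_0=\frac{\gamma^H+\sqrt{2\ln(2/\delta)/n}}{1-\gamma},\qquad
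w_1=\frac{M_g\gamma^H}{1-\gamma}\sqrt{H+\frac1{1-\gamma}}+M_g\sqrt{\frac{8\ln(e^{1/4}/\delta)}{n(1-\gamma)^3}}.
\]
We use only that $0\le w_0\le\zeta$ and $0\le w_1\le\zeta_1$, which follows by comparing term by term with \eqref{eq:nH}. The stepsize $\gamma_t$ is given by
\begin{equation}\label{eq:step}
\frac1{\gamma_t}=\max\Bigl\{\hat M,\ \|g\|\max_{i\in[m]}\omega_i\Bigr\},\quad
\hat M=M+\eta\sum_{i=1}^m\Bigl(\frac{10M}{\la}+\frac{8\ub^2}{\la^2}\Bigr),\quad
\omega_i=\frac{\sqrt{M\la}+2\ub}{\la}.
\end{equation}

\begin{algorithm}[ht]
\caption{LB-SGD \cite{usmanova,ni}}\label{alg}
\begin{algorithmic}[1]
\For{$t=0,\dots,T-1$}
\State Draw a fresh batch at $\theta_t$ and compute $g_t$ from \eqref{eq:g}.
\State If $\|g_t\|\le\eta/2$, stop and return $\out=\theta_t$.
\State Set $\theta_{t+1}=\theta_t+\gamma_tg_t$, with $\gamma_t$ from \eqref{eq:step}.
\EndFor
\State Return $\out=\theta_T$.
\end{algorithmic}
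\end{algorithm}

For a constant $c_0\in(0,1]$, fixed in \eqref{eq:c0} below, set
\begin{equation}\label{eq:const}
p=c_0\eta,\qquad
\zeta=\frac1{32}\min\Bigl\{1,\ p,\ \frac{p^2}{mL}\Bigr\},\qquad
C_0=\frac{c_0^2}{128\,m\,(L^2+M\eta)}.
\end{equation}

\begin{lemma}\label{lem:step}
Let Assumption~\ref{as:smooth} and \eqref{eq:nH} hold, with $\eta\le1/(1-\gamma)$. Suppose that $V_i(\theta_t)\ge p$ for all $i\in[m]$ and that the batch at $\theta_t$ is accurate. Then $\|g_t-\nabla B(\theta_t)\|\le\eta/8$. If a step is taken, and $h=\gamma_t\|g_t\|$ is its length, then
\begin{enumerate}
\item[(a)] $V_i\ge V_i(\theta_t)/3$ on the segment $[\theta_t,\theta_{t+1}]$ for all $i\in[m]$;
\item[(b)] $B(\theta_{t+1})-B(\theta_t)\ge h\|g_t\|/4$;
\item[(c)] $\gamma_t\ge C_0\eta$.
\end{enumerate}
\end{lemma}
Estimates of this kind go back to \cite{hinder,usmanova}. Appendix~\ref{app:step} proves them directly from Taylor's formula.

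\section{Technical analysis of log barrier for CMDPs}
We use Lemma~\ref{lem:step}(b) twice. As a gain per unit distance it gives safety (Section~\ref{sec:safe}). As a gain per iteration it gives convergence (Section~\ref{sec:conv}). All assumptions are those of \cite{ni}.

\subsection{Safe exploration of the algorithm}\label{sec:safe}
\begin{assumption}[Slater's condition]\label{as:slater}
The starting point satisfies $V_i(\theta_0)\ge\nu_s>0$ for all $i\in[m]$.
\end{assumption}
\begin{assumption}[Extended Mangasarian--Fromovitz condition]\label{as:mfcq}
There are $\nue\in(0,\nu_s]$ and $\ell>0$ such that each $\theta\in\Theta$ admits a unit vector $s_\theta$ with $\langle s_\theta,\nabla V_i(\theta)\rangle>\ell$ whenever $i\in[m]$ and $0<V_i(\theta)\le\nue$.
\end{assumption}
We take $\ell\le L$. This is automatic unless the condition is vacuous, in which case every $\ell$ is admissible. From now on,
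\begin{equation}\label{eq:c0}
0<\eta\le\nue,\qquad c_0=\Bigl(\frac{\ell}{42L}\Bigr)^m,\qquad\text{and $n,H$ satisfy \eqref{eq:nH} with $\zeta$ from \eqref{eq:const}.}
\end{equation}
In particular, $\eta\le\nu_s\le1/(1-\gamma)$.

Assumption~\ref{as:mfcq} enters only through the following version of the classical fact that the Mangasarian--Fromovitz condition bounds Lagrange multipliers \cite{gauvin}.
\begin{lemma}\label{lem:mult}
Under Assumptions~\ref{as:smooth} and~\ref{as:mfcq}, we have $\ell\sum_{i=1}^m(1+\lambda_i)\le\|\nabla B\|+4mL$ on $\Theta^\circ$.
\end{lemma}

Our potential is $\Phi=\prod_{i=1}^m(1+\lambda_i)$. It satisfies
\begin{equation}\label{eq:split}
\eta\ln\Phi=R-B,\qquad\text{where}\quad R=V_0+\eta\sum_{i=1}^m\ln(V_i+\eta).
\end{equation}
The shifted barrier $R$ has no singularity: $\|\nabla R\|\le(m+1)L\le2mL$ on $\Theta^\circ$. When $g_t$ is large, $B$ therefore rises faster than $R$ can, and $\Phi$ does not increase. When $g_t$ is small, Lemma~\ref{lem:mult} bounds $\Phi$ outright.

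\begin{proposition}\label{prop:safe}
Let Assumptions~\ref{as:smooth}, \ref{as:slater} and~\ref{as:mfcq} hold. With probability at least $1-mT\delta$, every batch is accurate and every iterate satisfies $\theta_t\in\Theta^\circ$ and $\Phi(\theta_t)\le1/c_0$. In particular, $\min_{i\in[m]}V_i(\theta_t)\ge c_0\eta$.
\end{proposition}
Both statements are proved in Appendix~\ref{app:safe}. Combining repulsion near the boundary with a bounded loss per step is an idea of \cite[Appendix H]{usmanova19}, where there is one constraint. Products of nearly active constraint values are used in \cite{usmanova,ni}, and shifted barriers are classical \cite{polyak}. The new step is the comparison \eqref{eq:split}, which removes the need to follow an active set.

\subsection{Convergence and sample complexity}\label{sec:conv}
Let $d^\pi$ be the normalized discounted state-action occupancy measure of $\pi$ started from $\rho$. Let $A_i^\theta$ be the advantage function of $\pi_\theta$ for $r_i$. Write $\psi_\theta=\nabla\ln\pi_\theta(a|s)$ for the score and $F_\theta=\E_{d^{\pi_\theta}}[\psi_\theta\psi_\theta^\top]$ for the Fisher matrix.
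\begin{assumption}[Relaxed Fisher non-degeneracy]\label{as:fisher}
For all $\theta\in\Theta$, every nonzero eigenvalue of $F_\theta$ is at least $\mu_F>0$.
\end{assumption}
\begin{assumption}[Bounded transfer error]\label{as:bias}
For all $\theta\in\Theta$ and $0\le i\le m$,
\[
\E_{d^{\pi^*}}\Bigl[\bigl(A_i^\theta-(1-\gamma)\langle F_\theta^\dagger\nabla V_i(\theta),\psi_\theta\rangle\bigr)^2\Bigr]\le\eb .
\]
\end{assumption}

\begin{lemma}\label{lem:dom}
Under Assumptions~\ref{as:smooth}, \ref{as:mfcq}, \ref{as:fisher} and~\ref{as:bias}, we have on $\Theta^\circ$
\[
G\le b+\frac{M_g}{\mu_F}\|\nabla B\|,\qquad\text{where}\quad b=m\eta+\frac{5mL\sqrt{\eb}}{\ell(1-\gamma)}.
\]
\end{lemma}
The proof, in Appendix~\ref{app:dom}, begins with the argument of \cite[Lemma 4.10]{ni}, which builds on the transfer error analysis of \cite{agarwal}. We then use Lemma~\ref{lem:mult} to make $b$ independent of the distance to the boundary. We can now state the main result.

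\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth}, \ref{as:slater}, \ref{as:mfcq}, \ref{as:fisher} and~\ref{as:bias} hold. Fix $\delta\in(0,1]$ and run Algorithm~\ref{alg} with parameters as in \eqref{eq:c0}. With probability at least $1-mT\delta$, both of the following hold.
\begin{enumerate}
\item Every iterate satisfies $\min_{i\in[m]}V_i(\theta_t)\ge c_0\eta>0$.
\item For every $\kappa\ge1$,
\begin{align*}
G(\out)\le{}&\frac{5mM_g\sqrt{\eb}}{\ell(1-\gamma)^3}+\frac{2\kappa M_g\eta}{\mu_F}+m\eta\Bigl(1+\ln\frac1{(1-\gamma)c_0\eta}\Bigr)\\
&+\exp\Bigl(-\frac{\kappa C_0}{M_g}\,\mu_FT\eta^2\Bigr)G(\theta_0).
\end{align*}
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:main}. The parameter $\kappa$ appears only in the analysis. It lets us match the exponent in \cite{ni}, which is stated in terms of
\[
c=\Bigl(\frac{\ell}{4L(1+\frac{4m}3)}\Bigr)^m,\qquad
C=\frac{c}{2L^2(1+\frac mc)\max\bigl\{4+\frac{5Mc}{L^2},\,1+\sqrt{\frac{Mc}{4L^2}}\bigr\}}.
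\]

\begin{corollary}\label{cor}
In Theorem~\ref{thm:main} one may take $n=\mathcal O\bigl(\eta^{-4}\ell^{-4m}(1-\gamma)^{-6-8m}\ln\frac6\delta\bigr)$ and $H=\mathcal O\bigl(\ln\frac1{\ell\eta}\bigr)$. With probability at least $1-mT\delta$, exploration is safe and
\[
G(\out)\le\mathcal O\Bigl(\frac{\sqrt{\eb}}{\ell(1-\gamma)^3}\Bigr)+\mathcal O\Bigl(\frac\eta{\mu_F}\Bigr)+\mathcal O\Bigl(\eta\ln\frac1\eta\Bigr)+\exp(-C\mu_FT\eta^2)\,G(\theta_0).
\]
For $\varepsilon\le\nue$, an $\mathcal O(\sqrt{\eb})+\tilde{\mathcal O}(\varepsilon)$-optimal policy (other parameters being fixed) is found safely, with high probability, from $\tilde{\mathcal O}\bigl(\mu_F^{-1}\varepsilon^{-6}\ell^{-6m}(1-\gamma)^{-10-12m}\bigr)$ trajectories of logarithmic length.
\end{corollary}
Appendix~\ref{app:cor} checks the constants. Since $L/\ell\le(L/\ell)^m$, the first term is also $\mathcal O\bigl(\sqrt{\eb}\,\ell^{-m}(1-\gamma)^{-2m-1}\bigr)$. The corollary therefore contains Theorem 4.12 of \cite{ni}, together with its sample complexity.

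\section{Conclusion}
Safety and convergence of LB-SGD both follow from one ascent inequality, once the barrier is compared with its shift. The approximation term in the resulting bound is linear in $m$. The margin $c_0$, and hence the sample complexity, still depends exponentially on $m$, as in \cite{ni}. We leave open whether this dependence can be made polynomial.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:batch}}\label{app:batch}
Each of the $2m+1$ estimates is an average of $n$ i.i.d.\ vectors of norm at most $K$, where $K=1/(1-\gamma)$ for values and $K=L$ for gradients. By Hoeffding's inequality in Euclidean space \cite[Theorem 3.5]{pinelis}, such an average is farther than $Kx$ from its mean with probability at most $2e^{-nx^2/8}$. For $x=\sqrt{8\ln(6/\delta)/n}$ this equals $\delta/3$.

The bias is the tail $k\ge H$ of the series for $V_i$ or $\nabla V_i$. It is at most $K(H+1)\gamma^H$, because $H+j+1\le(H+1)(j+1)$ for $j\ge0$. By \eqref{eq:nH}, all errors are at most $K(1-\gamma)\zeta$, except with probability at most $(2m+1)\delta/3\le m\delta$. \qed

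\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}
Write $g=g_t$ and $\alpha_i=V_i(\theta_t)$, and evaluate gradients at $\theta_t$. Since $w_0\le\zeta\le\alpha_i/32$, both $\hat V_i$ and $\la$ lie in $[0.9\alpha_i,1.1\alpha_i]$. Since $\alpha_i,\eta\le1/(1-\gamma)$,
\[
\Bigl\|\frac{\hat\nabla V_i}{\hat V_i}-\frac{\nabla V_i}{\alpha_i}\Bigr\|
\le\frac{\alpha_i\zeta_1+L\zeta}{\alpha_i\hat V_i}\le\frac{3L\zeta}{p^2}\le\frac3{32m},
\qquad
\|\hat\nabla V_0-\nabla V_0\|\le\frac{L\zeta}\eta\le\frac\eta{32}.
\]
Summing gives $\|g-\nabla B\|\le\eta/8$. Suppose now that $\|g\|>\eta/2$. By \eqref{eq:step}, $h\hat M\le\|g\|$ and $h\omega_i\le1$.

\emph{(a)} Put $\beta_i=\langle\nabla V_i,u\rangle$. From $h\omega_i\le1$ we get $Mh\le\sqrt{M\la}$. Also $|\beta_i|\le\ub+\zeta_1$, where $\zeta_1\le\sqrt M\zeta\le\sqrt{Mp}/32\le0.1\sqrt{M\la}$. Hence, at any point $\theta$ of the segment up to its first exit from $\Theta^\circ$, Taylor's formula gives
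\begin{equation}\label{eq:taylor}
|V_i(\theta)-\alpha_i|\le h\Bigl(|\beta_i|+\frac{Mh}2\Bigr)\le h\bigl(\ub+0.6\sqrt{M\la}\bigr)\le0.6\,h\omega_i\la\le\frac23h\omega_i\alpha_i\le\frac23\alpha_i .
\end{equation}
By continuity there is no exit, and (a) follows.

\emph{(b)} Let $z_i=V_i(\theta_{t+1})/\alpha_i-1\ge-2/3$. By Taylor's formula and \eqref{eq:taylor},
\[
z_i\ge\frac{h\beta_i}{\alpha_i}-\frac{Mh^2}{\la},\qquad
z_i^2\le\frac{h^2\omega_i^2}2\le h^2\Bigl(\frac M{\la}+\frac{4\ub^2}{\la^2}\Bigr).
\]
Apply $\ln(1+z)\ge z-z^2$, valid for $z\ge-2/3$, and add the Taylor bound for $V_0$:
\[
B(\theta_{t+1})-B(\theta_t)\ge h\langle\nabla B,u\rangle-\frac{h^2\hat M}2
\ge h\Bigl(\|g\|-\frac\eta8-\frac{\|g\|}2\Bigr)\ge\frac{h\|g\|}4 .
\]

\emph{(c)} We have $\hat V_i,\la\ge c_0\eta/2$ and $\|\hat\nabla V_i\|\le L$, so $\ub\le L+\zeta_1\le2L$ and $\|g\|\le3mL/c_0$. Therefore
\[
\eta\hat M\le\frac{21mM\eta}{c_0}+\frac{128mL^2}{c_0^2}\le\frac1{C_0},\qquad
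\eta\|g\|\omega_i\le\frac{3mL}{c_0}\cdot\frac{\sqrt{2M\eta}+8L}{c_0}\le\frac1{C_0}.
\]
Now (c) follows from \eqref{eq:step}. \qed

\subsection{Proofs of Lemma~\ref{lem:mult} and Proposition~\ref{prop:safe}}\label{app:safe}
\begin{proof}[Proof of Lemma~\ref{lem:mult}]
If $\lambda_i\ge1$, then $V_i\le\eta\le\nue$, so $\lambda_i\langle s_\theta,\nabla V_i\rangle\ge\ell\lambda_i$. If $\lambda_i<1$, this quantity is at least $-L$. In both cases it is at least $\ell(1+\lambda_i)-3L$. Sum over $i$ and add $\langle s_\theta,\nabla V_0\rangle\ge-L$ to get $\langle s_\theta,\nabla B\rangle\ge\ell\sum_i(1+\lambda_i)-4mL$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:safe}]
Apply Lemma~\ref{lem:batch} conditionally on the past at each iteration. With probability at least $1-mT\delta$, every batch drawn at a point of $\Theta^\circ$ is accurate. We argue by induction on this event.

Initially $\lambda_i\le1$, so $\Phi(\theta_0)\le2^m\le1/c_0$. Suppose that $\theta_t\in\Theta^\circ$, that $\Phi(\theta_t)\le1/c_0$, and that a step of length $h$ is taken. Then each $\lambda_i(\theta_t)\le1/c_0$, that is, $V_i(\theta_t)\ge p$. So Lemma~\ref{lem:step} applies, and the step stays in $\Theta^\circ$.

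\textbf{Case 1:} $\|g_t\|\ge8mL$. By Lemma~\ref{lem:step}(b), $B$ increases by at least $2mLh$, while $R$ increases by at most $2mLh$. By \eqref{eq:split}, $\Phi(\theta_{t+1})\le\Phi(\theta_t)$.

\textbf{Case 2:} $\|g_t\|<8mL$. Then $\|\nabla B(\theta_t)\|\le\|g_t\|+\eta/8\le\frac54\|g_t\|\le10mL$. By Lemma~\ref{lem:mult}, the numbers $1+\lambda_i(\theta_t)$ have mean at most $14L/\ell$. By Lemma~\ref{lem:step}(a), the step at most triples each of them. The AM--GM inequality gives $\Phi(\theta_{t+1})\le(42L/\ell)^m=1/c_0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dom}}\label{app:dom}
The performance difference lemma \cite{kakade} states that $V_i^{\pi^*}-V_i(\theta)=\E_{d^{\pi^*}}[A_i^\theta]/(1-\gamma)$. Put $v=F_\theta^\dagger\,\E_{d^{\pi^*}}[\psi_\theta]$, so that $\|v\|\le M_g/\mu_F$. By Assumption~\ref{as:bias} and Jensen's inequality,
\[
V_i^{\pi^*}-V_i(\theta)\le\langle\nabla V_i(\theta),v\rangle+\frac{\sqrt{\eb}}{1-\gamma},\qquad0\le i\le m.
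\]
Sum with weights $1,\lambda_1,\dots,\lambda_m$. Since $V_i^{\pi^*}\ge0$ and $\lambda_iV_i=\eta$ for $i\in[m]$,
\[
G\le m\eta+\frac{M_g}{\mu_F}\|\nabla B\|+\Bigl(1+\sum_{i=1}^m\lambda_i\Bigr)\frac{\sqrt{\eb}}{1-\gamma}.
\]
If $\|\nabla B\|\le L$, Lemma~\ref{lem:mult} gives $1+\sum_i\lambda_i\le5mL/\ell$, and we are done. If $\|\nabla B\|>L$, then $F_\theta\ne0$, since otherwise all gradients in \eqref{eq:lr} would vanish. Hence $\mu_F\le\|F_\theta\|\le M_g^2$, and $\frac{M_g}{\mu_F}\|\nabla B\|\ge L/M_g\ge1/(1-\gamma)\ge G$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
We work on the event of Proposition~\ref{prop:safe}, which gives part 1. Define
\[
E_t=G(\theta_t)-\eta\sum_{i=1}^m\ln\frac{V_i(\theta_t)}p-b-\frac{2\kappa M_g\eta}{\mu_F}.
\]
This is a constant minus $B(\theta_t)$, and each logarithm lies in $[0,\ln\frac1{(1-\gamma)p}]$. Lemma~\ref{lem:dom} and $\|\nabla B(\theta_t)\|\le\|g_t\|+\eta/8$ give
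\[
E_t\le\frac{M_g}{\mu_F}\bigl(\|g_t\|-\kappa\eta\bigr).
\]
If the algorithm stops at time $t$, then $E_t\le0$. Otherwise, Lemma~\ref{lem:step}(b,c) and $x^2/4\ge y(x-y)$ give
\[
E_t-E_{t+1}\ge\frac{C_0\eta}4\|g_t\|^2\ge C_0\kappa\eta^2\bigl(\|g_t\|-\kappa\eta\bigr)^+\ge qE_t^+,\qquad q:=\frac{\kappa C_0\mu_F\eta^2}{M_g},
\]
and so $E_{t+1}^+\le e^{-q}E_t^+$. Since $E_0^+\le G(\theta_0)$, the output satisfies $E_t\le e^{-qT}G(\theta_0)$, whether or not the algorithm stops early. By the definition of $E_t$,
\[
G(\out)\le e^{-qT}G(\theta_0)+m\eta\ln\frac1{(1-\gamma)p}+b+\frac{2\kappa M_g\eta}{\mu_F},
\]
which is part 2. \qed

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}
Since $(H+1)\gamma^{H/2}\le1/(1-\sqrt\gamma)\le2/(1-\gamma)$, condition \eqref{eq:nH} holds once
\[
n\ge\frac{32\ln(6/\delta)}{(1-\gamma)^2\zeta^2},\qquad H\ge\frac2{1-\gamma}\ln\frac4{(1-\gamma)^2\zeta}.
\]
As $(1-\gamma)p\le1$, we have $1/\zeta=\mathcal O((1-\gamma)^{-2}p^{-2})=\mathcal O(\eta^{-2}\ell^{-2m}(1-\gamma)^{-2-4m})$. This gives the stated $n$ and $H$.

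Next, $c/c_0=(42/(4+16m/3))^m\le10$: the base is below $1$ for $m\ge8$, and the largest value for $m\le7$ is $2.1^3$. Also $C\le c^2/(8mL^2)$, and $\eta\le1/(1-\gamma)$ gives $M\eta\le(1+M_h/M_g^2)L^2$. Thus $C/C_0\le1600(2+M_h/M_g^2)$. Taking $\kappa=\max\{1,M_gC/C_0\}=\mathcal O(1)$ in Theorem~\ref{thm:main} gives the displayed bound.

Finally, for a failure probability $\delta'$, take $\eta=\varepsilon$, $\kappa=1$, $T=\bigl\lceil\frac{M_g}{C_0\mu_F\varepsilon^2}\ln\frac2{(1-\gamma)\varepsilon}\bigr\rceil$ and $\delta=\delta'/(mT)$. The exponential term in Theorem~\ref{thm:main} is then at most $\varepsilon$. Since $1/C_0=\mathcal O(\ell^{-2m}(1-\gamma)^{-4-4m})$, the number $nT$ of trajectories is as stated. \qed

\end{document}
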